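# ON THE REDUCTION OF 0–1 LINEAR FRACTIONAL PROGRAMMING TO LINEAR PROBLEMS WITH SIDE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## Introduction

This paper determines how many problems with a linear objective are needed to maximize a linear fraction over a set of 0–1 vectors, when these problems may have additional constraints but no additional variables.

The notation is as follows:

- $S\subseteq\{0,1\}^n$ is a non-empty set of feasible vectors $X$;
- $C,D$ $(1\times n)$ are integer vectors with $\sum|c_j|\le 2^L$, $\sum|d_j|\le 2^L$, and $DX>0$ on $S$;
- $r(X)=CX/DX$ and $r^*=\max_{X\in S}r(X)$.

Throughout, $L$ is large, $\log$ is to the base 2, and implied constants are absolute. We wish to solve

**Problem 0:** Maximize $CX/DX$ subject to $X\in S$.

A *method* knows $C$, $D$ and $L$, but it learns about $S$ only through *calls*. A call poses one of the following problems, with any real vector $W$. It returns an optimal solution or reports that the problem is infeasible.

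**Problem 1:** Maximize $WX$ subject to $X\in S$, $\alpha\le DX\le\beta$.

**Problem 2:** Maximize $WX$ subject to $X\in S$, $DX\in G$, where $G$ is any set of integers.

**Problem 3:** Maximize $WX$ subject to $X\in S\cap T$, where $T$ is any subset of $\{0,1\}^n$.

Each problem contains the preceding one. Problem 3 amounts to allowing any system of additional linear inequalities, however large.

Nabeya [10] showed that, over a polyhedron, at most three linear programs solve the fractional problem completely. Each of his auxiliary problems constrains the denominator. The principal one, as in Charnes and Cooper [2], rescales $X$ so that $DX=1$. Rescaling is not available for 0–1 vectors. It can be imitated by introducing new variables (see [6]), and our question is how much of the reduction survives without them.

The classical methods for Problem 0 change only the objective. Bisection [8] uses $O(L)$ calls. So does the method of Isbell and Marlow [7] and Dinkelbach [5], by the analysis of Radzik [13]. Dadush, Koh, Natura and Végh [4] obtained $O(n\log n)$ calls. The method of Megiddo [9] needs access to the steps of the linear algorithm. Wang, Chen and Xia [15] proved lower bounds for deterministic methods that solve the parametric subproblem of a continuous fractional program. I know of no earlier general bound $o(L)$ for Problems 1–3, and of no earlier lower bound for them.

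We say that $f(L)$ calls *suffice* if some randomized method always solves Problem 0 and makes at most $f(L)$ calls in expectation. We say that they are *necessary* if no randomized method limited to fewer calls succeeds with probability at least $1/2$ on every instance.

**Theorem 1:** *With calls of Problem 1, $O(L/\log^2L)$ calls suffice, and the work outside the calls takes expected polynomial time. Moreover, $\Omega(L/\log^2L)$ calls are necessary.*

**Theorem 2:** *With calls of Problem 2, $O(\sqrt L)$ calls suffice. Even with calls of Problem 3, $\Omega(\sqrt L)$ calls are necessary.*

**Theorem 3:** *A deterministic method that solves Problem 0 by calls of Problem 2 makes $\Omega(L)$ calls in the worst case.*

Thus a restriction on the denominator makes it possible to beat bisection, but only with randomization. For randomized methods, no other side constraint improves on restrictions of the denominator by more than a constant factor. In particular, no bounded number of calls is enough.

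Two limitations should be noted. The sets $G$ in Theorem 2 are unions of up to $2^{O(\sqrt L)}$ intervals, so that theorem concerns only the number of calls. The lower bounds permit unlimited computation, but they concern an unknown $S$ and use vectors $C,D$ with entries of both signs. They hold already for $n=O(L)$.

The upper bounds are valid however ties are broken. For the lower bounds we let ties be broken lexicographically. After a small perturbation we may then assume that $W$ is *generic*, that is, it avoids any prescribed finite set of hyperplanes. By averaging, a randomized lower bound follows once we give a random $S$ on which every deterministic method with few calls succeeds with probability $o(1)$. We extend such a method arbitrarily to inconsistent sequences of answers, and pad it so that it makes a fixed number of calls.

## Reduction to Problems 1 and 2

In this section we prove the upper bounds. The sampling used here follows ideas of Clarkson [3] and Chan [1].

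Fix an integer $s$ with $2\le s\le L$, and put $\varepsilon=2^{-s}$. Place two integers of $\{1,\dots,2^L\}$ in the same *cell* if they have the same binary length and the same first $s+1$ digits. Shorter integers form cells by themselves. There are at most $(L+1)2^s$ cells. Each is an interval whose members differ by a factor of at most $1+\varepsilon$.

The *value* of a set $G$ is $v(G)=\max\{r(X):X\in S,\ DX\in G\}$, with $\max\emptyset=-\infty$. One call with $W=C-\lambda D$ decides whether $v(G)>\lambda$, and if so it supplies an $X$ with $DX\in G$ and $r(X)>\lambda$.

We maintain numbers $\lambda,H$ such that
$$\lambda<r^*\le\lambda+H,$$
starting from $\lambda=-2^{L+1}$, $H=2^{L+2}$. A set is *alive* if its value exceeds $\lambda$, and *dead* otherwise. Deciding which is called a *test*.

As soon as $H<2^{-2L}$, we maximize $(C-\lambda D)X$ over $S$ and stop. The answer solves Problem 0, because distinct ratios differ by at least $2^{-2L}$.

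The *removal* of a cell $J$ begins with a test of $J$.

Case (1): $J$ is dead. The removal is finished.

Case (2): $J$ is alive. Let $X$ be the answer. Every $X'\in S$ with $DX'\in J$ satisfies
$$r(X')-\lambda\le (r(X)-\lambda)\frac{DX}{DX'}\le(1+\varepsilon)(r(X)-\lambda).$$
Hence $v(J)\le r(X)+\varepsilon H$. Let $\lambda'$ be the largest of $\lambda,\lambda+\varepsilon H,\lambda+2\varepsilon H,\dots$ that is less than $r(X)$. Then $v(J)\le\lambda'+2\varepsilon H$. With one more call, decide whether $r^*>\lambda'+2\varepsilon H$.

Case (2.1): $r^*>\lambda'+2\varepsilon H$. Replace $\lambda$ by $\lambda'+2\varepsilon H$. Now $J$ is dead, and the removal is finished.

Case (2.2): $r^*\le\lambda'+2\varepsilon H$. Replace $(\lambda,H)$ by $(\lambda',2\varepsilon H)$ and begin the removal again.

Since $\lambda$ never decreases, dead sets remain dead. Case (2.2) occurs $O(L/s)$ times in the entire run, and all numbers have $O(L)$ digits. A cell containing the denominator of an optimal solution is always alive. We have proved

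**Lemma 1:** *A procedure of tests and removals that continues until all cells are dead is interrupted by the stopping rule, and so solves Problem 0. If it performs $f$ tests and removals, it makes $O(f+L/s)$ calls.*

We also use an elementary fact. If $q$ of $N$ numbers are drawn at random without replacement, the expected number of those exceeding all the numbers drawn is at most
$$\frac{N-q}{q+1}.\tag{1}$$

**Proof of the upper bound in Theorem 1.** Put
$$h=\lfloor(\log L)/5\rfloor,\qquad q=2^h,\qquad s=h^2-\lceil\log(L+1)\rceil.$$
Place the cells, in increasing order, at the leaves of a complete $q$-ary tree of height $h$, adding empty cells if necessary. Each node represents an interval and can be tested by Problem 1.

A non-empty family of at most $q$ nodes of height $j$ is *cleared* as follows. If $j=0$, remove its cells. If $j>0$:

1) draw $q$ of the at most $q^2$ children of the family at random, and clear them as one family;
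2) test every child;
3) divide the children still alive into as few families of size at most $q$ as possible, and clear these families.

After clearing, all cells below the family are dead. By (1), the expected number of children alive in step 3) is less than $q$. Hence that step clears at most two families in expectation.

Let $f_j$ be the supremum, over all states and all families of height $j$, of the expected number of tests and removals. Then $f_0\le q$ and $f_j\le q^2+3f_{j-1}$, so
$$f_h\le 2q^23^h=2\cdot12^h=O(L^{0.72}).$$
Clear the root. By Lemma 1 the expected number of calls is $O(L^{0.72}+L/s)=O(L/\log^2L)$. The interval of a node is computed from its index, so the remaining work takes expected polynomial time. ∎

**Proof of the upper bound in Theorem 2.** Take $s=\lceil\sqrt L\rceil$ and arrange the cells in random order. Let $G_j$ be the union of the first $2^j$ cells, or of all cells if there are fewer.

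For $j=0,1,\dots$, test $G_j$ repeatedly. As long as it is alive, remove the cell containing the denominator of the answer. A cell removed at stage $j\ge1$ has greater value than all the cells of $G_{j-1}$. By (1), the expected number of such cells is less than one. There are $O(s+\log L)$ stages, so Lemma 1 gives $O(\sqrt L)$ calls. ∎

## Lower Bound for Problem 3

In this section we complete the proof of Theorem 2. We represent the pair (denominator, numerator) as a difference of two plane vectors, stored in separate variables. Two devices are borrowed from communication complexity: treating a threshold function as a comparison between two parties [12], and hiding the first digit at which two numbers differ [14].

A *sample point* consists of $r\in[0,1]$, $g\in[1,2]$ and $p'\in[0,1]^2$. We put $p=p'+(g,gr)$. Under the law $\nu_r$, the ratio $r$ is fixed, while $g$ and $p'$ are independent and uniform. For an interval $I$, let $\nu_I$ be the average of $\nu_r$ over $r\in I$.

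The first lemma says that two points with the same ratio seldom receive nearly the same rank from a linear objective.

**Lemma 2:** *Let $I\subseteq[0,1]$ be an interval. Suppose that $Y=f(p)+f'(p')$, with $f,f'$ measurable, has no atoms under $\nu_I$. For an integer $b\ge2$, divide the real line into $N=b^{15}$ intervals $H$, called classes, with $\nu_I(Y\in H)=1/N$. Then the average over $r\in I$ of $\sum_H\nu_r(Y\in H)^2$ is $O(1/b)$.*

**Proof.** Write $I=[r_0,r_0+\omega]$ and $r=r_0+\omega y$. Put
$$R_H=\{y\in[0,1]:\nu_r(Y\in H)\ge1/b\}.$$
Each $R_H$ has measure at most $b^{-14}$, and each $y$ belongs to at most $b$ of these sets. Call two numbers *related* if some $R_H$ contains both. The numbers related to a given one have measure at most $b^{-13}$.

The average in the lemma is at most $1/b+\nu_I(y\in R_{H(Y)})$, where $H(Y)$ is the class of $Y$. We estimate the second term.

Apply the linear map $(g,a)\mapsto(g,(a-r_0g)/\omega)$ to $p$ and $p'$. In the new coordinates $p-p'=(g,gy)$ has density at most 1 on
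$$Z=\{(g,gy):1\le g\le2,\ 0\le y\le1\}.$$
The pair $(p,p')$ has density at most $\omega$, and its support is covered by $O(1/\omega)$ products of two unit squares. It therefore suffices to show that, in each such product, the pairs with $p-p'\in Z$ and $y\in R_{H(Y)}$ have Lebesgue measure $O(1/b)$.

Divide the first square into $b^{16}$ groups of equal measure, in increasing order of $f$. Divide the second in the same way by $f'$. Call a product of two groups *mixed* if $Y$ takes values in more than one class on it. The values on the product $(i,j)$ are at most those on $(i+1,j+1)$. Thus a boundary between classes cuts at most one product on each diagonal. The mixed products consequently have total measure at most $2N/b^{16}=2/b$.

Let $\mathcal E$ be the set of pairs under consideration that lie in unmixed products, and let $e$ be its measure. Choose $p,p'$ uniformly in the two squares, and choose $\tilde p$ uniformly in the group of $p$. By the Cauchy–Schwarz inequality, both $(p,p')$ and $(\tilde p,p')$ lie in $\mathcal E$ with probability at least $e^2$. On this event the corresponding numbers $y$ and $\tilde y$ are related.

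Put $\Delta=\tilde p-p$. The probability that $|\Delta|<b^{-9}$ is at most $\pi b^{-18}b^{16}=\pi b^{-2}$. Fix $p,\tilde p$ with $|\Delta|\ge b^{-9}$. On $Z$ the pair $(g,y)$ has density at most 2, and
$$\tilde y=y+\frac{\Delta_2-y\Delta_1}{g+\Delta_1}.$$
Outside a set of $y$ of measure $O(b^{-2})$, we have $|\Delta_2-y\Delta_1|\ge b^{-2}|\Delta|\ge b^{-11}$. For such $y$, on the range $1\le g+\Delta_1\le2$, the number $\tilde y$ is monotone in $g$ with derivative at least $b^{-11}/4$ in absolute value. It is therefore related to $y$ only on a set of $g$ of measure at most $4b^{-2}$. Hence $e^2=O(b^{-2})$. ∎

We now construct the instance. Let $k$ be large and let $m=Ak$. The integer constants $A$ and $R$ will be chosen below.

Independently for $t=0,\dots,k-1$, choose $j_t$ uniformly in $\{1,\dots,m\}$, and choose a binary string $d_t$ of length $m$ whose digit in position $j_t$ is 1 and whose other digits are fair. Identify binary strings with dyadic subintervals of $[0,1)$, and define:

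- $I_t$, the interval $d_0\cdots d_{t-1}$;
- $J_t$, obtained by appending to that string the first $j_t-1$ digits of $d_t$ and then 0;
- $J_t^+$, obtained in the same way with a final 1.

Thus $J_t$ lies to the left of $J_t^+$, and $J_t^+\supseteq I_{t+1}$. *Level* $t$ consists of $M_t=R^{k-1-t}$ independent sample points with law $\nu_{J_t}$.

Let $\mathcal F_t$ denote all the choices with index less than $t$. Each stage prescribes only one digit. Hence the law of a point of level $s$ is
$$\le2^{s-t+1}\nu_{I_t}\ \text{ given }\mathcal F_t\ \ (t\le s),\qquad \le2^{s-i}\nu_{J_i^+}\ \text{ given }\mathcal F_i,J_i\ \ (i<s).\tag{2}$$

Put $\Lambda=2^{k(m+2)}$. Encode a sample point by the vector $X$ of binary digits of the four coordinates of $\lfloor\Lambda p\rfloor$ and $\lfloor\Lambda p'\rfloor$. Define $D,C$ by
$$(DX,CX)=\lfloor\Lambda p\rfloor-\lfloor\Lambda p'\rfloor,$$
and let $S$ consist of the encoded points of all levels. Then $DX>0$ and $|r(X)-r|\le2/(\Lambda-1)$.

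With probability at least $1-2^{-k}$, the ratio of the single point of level $k-1$ is at distance at least $2^{-k(m+1)}$ from the left end of $J_{k-1}$. In that case it is the only sample point whose encoding is optimal. Both $n$ and the number of digits of the coefficients are $O(k^2)$, so we may take $k=\Theta(\sqrt L)$.

For a call $(W,T)$, let $Y$ be $WX$ plus a positive multiple of $p'_1$ too small to change the order of distinct vectors $X$. Then $Y$ has the form required in Lemma 2. We say that a sample point lies in $T$ if its encoding does. The call returns the encoding of the point of $T$ with the greatest $Y$, and the level of this point is the *level of the answer*.

**Lemma 3:** *Let $\varepsilon=1/400$. The constants $R,A$ can be chosen so that the following holds for large $k$. Let $t\le s<k$, and let the call $(W,T)$ be determined by $\mathcal F_t$. Given $\mathcal F_t$, the probability that $T$ contains a point of level $s$ whose $Y$ exceeds that of every point of levels $t,\dots,s-1$ in $T$ is at most $6\varepsilon^{s-t}$.*

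**Proof.** We may suppose that $a=s-t\ge1$. Choose $\kappa\ge1$ with $e^{-\kappa/9}\le\varepsilon^2/2$, and then $R\ge4$ with $2\kappa(2/R)^{1/2}\le\varepsilon$. Put $b=2^{A_1k}$ and $u=A_2k$. The integers $A_1,A_2,A$ are taken sufficiently large, in this order.

Number the $N$ classes of Lemma 2 for $I=I_t$ in increasing order, and put
$$G_\theta(J)=\nu_J(\text{the point lies in $T$ and has class at least }\theta).$$
For every $J$ and $y>0$,
$$\nu_J(\text{the point lies in $T$ and its class $\theta$ has }G_\theta(J)<y)<y,\tag{3}$$
as is seen by considering the least such $\theta$.

Call a dyadic interval *uneven* for $\theta$ if $G_\theta$ on its left half is less than one ninth of $G_\theta$ on its right half. Let $\theta^*$ be the class of the best point of level $s$ in $T$, when such a point exists. We exclude five events.

(a) *Two points of levels at least $t$ have the same class.* Given their ratios $r,r'$, this has probability
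$$\sum_H\nu_r(Y\in H)\,\nu_{r'}(Y\in H)\le\tfrac12\sum_H\big(\nu_r(Y\in H)^2+\nu_{r'}(Y\in H)^2\big).$$
By (2) and Lemma 2, the probability of (a) is $O(R^{2k}2^k/b)\le\varepsilon^k$.

(b) *Some $d_i$ with $i\ge t$ has fewer than $m/4$ ones.* The probability is at most $ke^{-m/8}\le\varepsilon^k$.

(c) *For some $\theta$ with $G_\theta(I_s)\ge1/N$, more than $u$ of the intervals halved on the way from $I_t$ to $I_s$ are uneven.* If all digits were fair, $G_\theta$ would be a martingale along this path. At an uneven interval the expectation of $\sqrt{G_\theta}$ is multiplied by at most $(\sqrt{0.2}+\sqrt{1.8})/2<0.9$. So $\sqrt{G_\theta}\,(0.9)^{-c}$ would be a supermartingale, where $c$ counts the uneven intervals passed. The actual law of the digits is at most $2^k$ times the fair law. The probability of (c) is therefore at most $2^kN^{3/2}(0.9)^u\le\varepsilon^k$.

(d) *$G_{\theta^*}(I_s)<1/N$.* By (2) and (3), the probability is at most $2M_s/N\le\varepsilon^k$.

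(e) *$G_{\theta^*}(J_i^+)<\kappa/M_i$ for some $i$ with $t\le i<t+a/2$.* By (2) and (3), the probability is at most
$$\sum_i\kappa(2/R)^{s-i}\le2\kappa(2/R)^{a/2}\le\varepsilon^a.$$

Now condition also on $d_t,\dots,d_{s-1}$ and on the points of level $s$. Suppose that $\theta^*$ exists, that each of these strings has at least $m/4$ ones, and that at most $u$ intervals of the path are uneven for $\theta^*$. These conditions are determined by the conditioning, and the last two hold outside (b), (c) and (d).

The pairs consisting of $j_i$ and the points of level $i$, for $t\le i<s$, are conditionally independent. Each $j_i$ is uniform among the positions of the ones in $d_i$. Say that level $i$ *fails* if either

- $J_i\cup J_i^+$ is uneven for $\theta^*$, or
- $G_{\theta^*}(J_i)\ge\kappa/(9M_i)$, but no point of level $i$ in $T$ has class at least $\theta^*$.

The levels fail independently, each with probability at most $4u/m+e^{-\kappa/9}\le\varepsilon^2$. Thus all the levels $t\le i<t+a/2$ fail with probability at most $\varepsilon^a$.

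If one of these levels does not fail, then outside (e) it contains a point of $T$ of class at least $\theta^*$. Outside (a) this class exceeds $\theta^*$, so the event of the lemma does not occur. Adding the six bounds proves the lemma. ∎

**Proof of the lower bound in Theorem 2.** Take a deterministic method with $\lfloor k/2\rfloor-1$ calls. Append one call in which $T$ consists of the output alone. Except on an event of probability $2^{-k}$, success implies that some answer has level $k-1$.

In that case let $s_1<\dots<s_l=k-1$ be the successive record levels of the answers, attained at calls $c_1<\dots<c_l\le k/2$. Put $s_0=-1$. Before call $c_i$, the answers agree with those for the instance consisting of the levels at most $s_{i-1}$. So call $c_i$ is the $c_i$-th call of the run on that smaller instance.

Fix the sequences $(s_i)$ and $(c_i)$. The call just described is determined by $\mathcal F_{s_{i-1}+1}$. The event of Lemma 3 must occur for it, with $t=s_{i-1}+1$ and $s=s_i$, and this event is determined by $\mathcal F_{s_i+1}$. Successive conditioning bounds the probability of the fixed sequences by
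$$\prod_{i=1}^l6\varepsilon^{s_i-s_{i-1}-1}=6^l\varepsilon^{k-l}\le(6\varepsilon)^{k/2}.$$
There are at most $4^k$ pairs of sequences, and $4^k(6\varepsilon)^{k/2}\le2^{-k}$. The method therefore succeeds with probability at most $2^{1-k}$. ∎

## Linear Functions on the Solutions of a Subset Sum Equation

For the other two lower bounds we need a different encoding. It makes every objective $W$ behave, up to a constant factor in probability, like a linear function of $(DX,CX)$.

**Lemma 4:** *There are constants $K,\gamma>0$ with the following property. For each large $L$ there are $n\le L$, integer vectors $C,D$ with $\sum|c_j|,\sum|d_j|\le2^L$, and non-empty sets*
$$F(z)\subseteq\{X\in\{0,1\}^n:(DX,CX)=z\},\qquad z\in\mathbb Z^2\cap[1,2^{\gamma L}]^2,$$
*such that every generic $W$ has a linear form $\ell$ on $\mathbb R^2$ for which $\ell(z)\le\ell(z')$ implies*
$$P_z(WX>\tau)\le K\,P_{z'}(WX>\tau)+2^{-\gamma L}\quad\text{for all }\tau.\tag{4}$$
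*Here $P_z$ is the uniform law on $F(z)$.*

**Proof.** We use the classical techniques of Fourier smoothing and exponential tilting. Put $m=\lfloor L/3\rfloor$ and $M=\lceil2^{\mu m}\rceil$, where the small constant $\mu>0$ is chosen last. The letter $c$ denotes positive constants independent of $\mu$, and $\|y\|$ is the distance from $y$ to the nearest integer.

1\) *Choice of the coefficients.* There are integers $u_1,\dots,u_m\in(M,2M]$ such that
$$\frac1{4M}\le|t|\le\frac12\quad\Longrightarrow\quad\|tu_i\|\ge\frac1{100}\ \text{ for at least $m/4$ indices }i.\tag{5}$$

Indeed, for such $t$ the integer $d=\lceil1/(20|t|)\rceil$ satisfies $d\le M/5+1$ and $\|dt\|\ge1/20$. The set of integers $u\in(M,2M]$ with $\|tu\|<1/40$ is thus disjoint from its translate by $d$. It has at most $(M+d)/2\le2M/3$ members.

Choose the $u_i$ independently and uniformly. Except with probability $e^{-cm}$, at least $m/4$ of them satisfy $\|tu_i\|\ge1/40$. For small $\mu$ this can be arranged simultaneously on a grid of $t$ with spacing $1/(200M)$, and (5) follows.

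2\) *A local estimate.* Let $B$ be a set of at least $0.9m$ indices, and let $|w_i|\le1$ for $i\in B$. Let $x_i$ be independent 0–1 variables with means in $[e^{-21},1-e^{-21}]$. Put $U=\sum_Bu_ix_i$ and $V=\sum_Bw_ix_i$. We claim that there is a constant $A$ such that, for all real $\tau$ and all integers $p,q$ with $|q-\mathbb EU|\le4M$,
$$P(U=p,\ |V-\tau|\le1)\le8P(U=q,\ |V-\mathbb EV|\le A),\qquad P(U=q)\ge\frac c{Mm}.\tag{6}$$

Let $\eta\le1/200$ be a small constant. Put
$$\kappa(v)=\Big(\frac{\sin\pi\eta v}{\pi\eta v}\Big)^2,\qquad \varphi(t,\xi)=\mathbb E\,e^{2\pi i(t(U-\mathbb EU)+\xi(V-\mathbb EV))}.$$
On $|t|\le1/2$, $|\xi|\le\eta$, take the measure $d\sigma=\eta^{-1}(1-|\xi|/\eta)\,dt\,d\xi$, and let $I=\int|\varphi|\,d\sigma$. Fourier inversion gives
$$\mathbb E[\kappa(V-\tau);U=p]=\int\varphi(t,\xi)\,e^{2\pi i(t(\mathbb EU-p)+\xi(\mathbb EV-\tau))}\,d\sigma.\tag{7}$$
Since $\kappa\ge1/2$ on $[-1,1]$, we have for all $p,\tau$
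$$P(U=p,\ |V-\tau|\le1)\le2I.\tag{8}$$

Put $y_i=tu_i+\xi w_i$, so that $|\varphi|\le\exp(-c\sum_B\|y_i\|^2)$. Let $\Omega$ be the region $|t|\le2\eta/M$. Outside $\Omega$, at least $0.15m$ indices of $B$ have $\|y_i\|\ge\eta$. This is immediate when $|t|\le1/(4M)$, and otherwise follows from (5). Hence $|\varphi|\le e^{-c\eta^2m}$ outside $\Omega$.

In $\Omega$ we have $|y_i|\le5\eta$. With $Q=\sum_By_i^2$, expansion of the factors of $\varphi$ gives
$$e^{-c_2Q}\le|\varphi|\le e^{-c_1Q},\qquad \arg\varphi=O(\eta Q),$$
with constants independent of $\eta$. Also $|t(\mathbb EU-q)|\le8\eta$. For $p=q$ and $\tau=\mathbb EV$, the real part of the integrand in (7) is therefore at least $|\varphi|-O(\eta)e^{-c_1Q/2}$ on $\Omega$.

Now $Q$ is a quadratic form in $(t,\xi)$, and the density of $\sigma$ restricted to $\Omega$ does not increase along rays from the origin. A dilation yields
$$\int_\Omega e^{-c_1Q/2}\,d\sigma\le\frac{2c_2}{c_1}\int_\Omega e^{-c_2Q}\,d\sigma\le\frac{2c_2}{c_1}I.$$
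The region $|t|\le\eta/(M\sqrt m)$, $|\xi|\le\eta/(2\sqrt m)$ shows that $I\ge c\eta/(Mm)$. Fixing first $\eta$ and then $\mu$ sufficiently small, we conclude that
$$\mathbb E[\kappa(V-\mathbb EV);U=q]\ge I/2.$$
By (8) and $\kappa(v)\le(\pi\eta v)^{-2}$, the part with $|V-\mathbb EV|>A$ contributes at most $I/4$ when $A$ is large. Thus $P(U=q,\ |V-\mathbb EV|\le A)\ge I/4$, which proves (6).

3\) *Comparison of two sums.* From now on the $x_i$ are fair. For integers $p,q,j$ with $|p-q|\le4M$, we claim that
$$P(U=p,\ j\le V<j+1)\le A_1\,\mathbb E[e^{-6|V-j|};U=q]+e^{-cm},\tag{9}$$
where $A_1$ is a constant.

Let $(\alpha,\beta)$ minimize
$$\Psi=\ln\mathbb E\exp\big(\alpha(U-p)/M+\beta(V-j)\big)$$
on $|\alpha|\le7$, $|\beta|\le6$. Let $P'$ be the law with density $\exp(\alpha(U-p)/M+\beta(V-j)-\Psi)$. Every tilt in this rectangle satisfies the hypothesis of step 2).

If $|\alpha|=7$, then $|\alpha u_i/M+\beta w_i|\ge1$ for all $i\in B$. Along the segment from the minimizer to the origin, the second derivative of $\Psi$ is a variance of size at least $cm$. Since $\Psi(0,0)=0$, the minimum is at most $-cm$. The left side of (9) is at most $e^{\Psi+6}$, and (9) follows.

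If $|\alpha|<7$, the conditions for a minimum give $\mathbb E'U=p$ and $\beta(\mathbb E'V-j)=-6|\mathbb E'V-j|$. By (6), the left side of (9) is at most
$$8e^{\Psi+6}P'(U=q,\ |V-\mathbb E'V|\le A).$$
On the last event, $-6|V-j|-\alpha(q-p)/M-\beta(V-j)\ge-28-12A$. Changing back from $P'$ to $P$ gives (9).

4\) *Comparison of tails.* Let $w\in\mathbb R^m$ be generic, and let $\lambda$ be a median of the numbers $w_i/u_i$. Replace $w$ by $w-\lambda u$. Then at least half of the $w_i$ are non-negative, at least half are non-positive, and at most one is zero. Rescale so that the $\lfloor m/10\rfloor$ largest $|w_i|$ are at least 1 and the others are at most 1. The others form the set $B$.

Put $h(v)=\min(1,e^{5v})$ and
$$H_p(\tau)=\mathbb E[h(wx-\tau);ux=p],\qquad T_p(\tau)=P(wx\ge\tau,\ ux=p).$$
Condition on the variables outside $B$. Multiply (9) by the value of $h(wx-\tau)$ at $V=j$, and sum over $|j|\le m$. Since $h(v)\le e^{5|v-v'|}h(v')$, we obtain
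$$H_p(\tau)\le A_2H_q(\tau)+\delta\qquad(|p-q|\le4M),\tag{10}$$
where $A_2$ is a constant and $\delta=e^{-cm}$.

Take any set of at least $m/21$ indices. Decreasing $c$ if necessary, at least a quarter of its variables are 0 and at least a quarter are 1, except with probability $\delta$. Changing one of these variables gives
$$H_p(\tau)\le4\max_iH_{p\pm u_i}(\tau\pm w_i)+\delta\tag{11}$$
for either choice of sign, the maximum being over the set.

Let $p_0=\lfloor\sum u_i/2\rfloor$ and $H^*(\tau)=\max_{|p-p_0|\le2M}H_p(\tau)$. At least $m/21$ indices have $w_i\ge1$, or at least $m/21$ have $w_i\le-1$. In the first case, apply (11) with the plus sign to these indices. Then apply it at most twice with the minus sign to the indices with $w_i\le0$, so as to return to $|p-p_0|\le2M$. The second case is symmetric. Since $H_p$ is non-increasing, $H^*(\tau)\le64H^*(\tau+1)+21\delta$, and hence
$$H^*(\tau)\le64^j\big(H^*(\tau+j)+\delta\big)\qquad(j=1,2,\dots).$$

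The definition of $h$ gives $H_q(\tau+j)\le T_q(\tau)+e^{-5j}H_q(\tau)$. Together with (10), this yields, for $|q-p_0|\le2M$,
$$H^*(\tau)\le64^j\big(A_2T_q(\tau)+A_2e^{-5j}H^*(\tau)+2\delta\big).$$
Since $e^5>64$, a constant $j$ makes the coefficient of $H^*(\tau)$ on the right at most $1/2$. Consequently, for a constant $A_3$,
$$T_p(\tau)\le H^*(\tau)\le A_3\big(T_q(\tau)+\delta\big)\qquad(|p-p_0|,|q-p_0|\le2M).$$

For small $\mu$, the second part of (6), applied with all indices and $w=0$, shows that $P(ux=p)\ge\sqrt\delta$ in this range. Letting $\tau\to-\infty$, we see that these probabilities differ by a factor of at most $2A_3$. Therefore
$$P(wx\ge\tau\mid ux=p)\le2A_3^2\,P(wx\ge\tau\mid ux=q)+A_3\sqrt\delta.\tag{12}$$
As this holds for every $\tau$, it also holds with $wx>\tau$ on both sides.

5\) *Conclusion.* Take $X=(x_0,x,x')\in\{0,1\}^{2m+1}$, and put
$$DX=ux-p_0x_0,\qquad CX=ux'-p_0x_0.$$
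Let $F(z)$ consist of all $X$ with $x_0=1$ and $(DX,CX)=z$. For a given $W$, let $\lambda,\lambda'$ be the medians from step 4) for its two blocks, and put $\ell(g,a)=\lambda g+\lambda'a$. Under $P_z$, the variable $WX-\ell(z)$ is a constant independent of $z$ plus two independent terms, each satisfying (12). Applying (12) to them in turn gives (4) for suitable $K$ and $\gamma$. ∎

## Lower Bounds for Problems 1 and 2

In this section $C,D$ are those of Lemma 4. Given integers $B\ge2$, $E\ge8B$ and digits $b_0,\dots,b_{k-1}\in\{1,\dots,B\}$, define the increasing ratios
$$\rho_t=\sum_{i=0}^tb_iE^{k-1-i},$$
and put $\theta=4B/E$.

**Lemma 5:** *Let a linear form $\ell$ and the digits $b_0,\dots,b_{t-1}$ be given. For every value of $b_t$, with at most one exception, there is a sign $\sigma=\pm1$ such that*
$$\ell(g',g'\rho_s)\le\ell(g,g\rho_t)$$
*whenever $s>t$, $g,g'>0$ and $(g'/g)^\sigma\le1-\theta$, whatever the later digits are.*

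**Proof.** Write $\ell(g,g\rho)=g\phi(\rho)$ with $\phi(\rho)=\alpha\rho+\beta$. All but at most one value of $b_t$ satisfy $|\phi(\rho_t)|\ge|\alpha|E^{k-1-t}/2$. Since $\rho_s-\rho_t\le2BE^{k-2-t}$, we then have $|\phi(\rho_s)-\phi(\rho_t)|\le\theta|\phi(\rho_t)|$. Take $\sigma=1$ if $\phi(\rho_t)\ge0$, and $\sigma=-1$ otherwise. ∎

**Proof of the lower bound in Theorem 1.** Put
$$k=2^h,\qquad\Gamma=k^{3h},\qquad B=k^2,\qquad E=8k^2\Gamma,\qquad M_t=(k^2\Gamma)^{k-1-t},$$
where $h$ is the largest integer with $E^k\le2^{\gamma L}$. Since $\log E=\Theta(h^2)$, we have $k=\Theta(L/\log^2L)$.

Place the integers $g\in(\Gamma,2\Gamma]$, in order, at the leaves of a complete $k^3$-ary tree of height $h$. For two distinct leaves, the smaller is at most $1-\theta$ times the larger. Also $g\rho_t\le E^k$, so Lemma 4 applies to all the pairs $(g,g\rho_t)$.

Independently, label each node other than the root with 1 with probability $k^{-2}$, and with 0 otherwise. The labels on the path to a leaf $g$, read from the root, are the binary digits of its *level* $t(g)\in\{0,\dots,k-1\}$.

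Choose the digits $b_i$ independently and uniformly. For every $g$ and $t$, let $\Pi(g,t)$ consist of $M_t$ independent uniform points of $F(g,g\rho_t)$. Put
$$S=\bigcup_g\Pi(g,t(g)).$$
Call the labelling *regular* if every inner node has a child labelled 1. This fails with probability at most $\Gamma e^{-k}=o(1)$. For a regular labelling, $r^*=\rho_{k-1}$.

Take a deterministic method with calls numbered $t=0,\dots,k-2$. In its *truncated run*, call $t$ is answered using only the points of $S$ at leaves of level at most $t$. Let $I_t$ be the interval in that call. We show that, with probability $1-o(1)$, every truncated answer is also the true answer.

1\) Call a regular labelling *bad* if, for some $t$, the smallest or the largest leaf of level at least $t$ in $I_t$ has level greater than $t$. We bound the probability of this with the digits and all the sets $\Pi(g,t)$ fixed.

A node of depth $j\ge1$ is *eligible* at call $t$ if its set of leaves meets $I_t$ and its string of labels is lexicographically at least the first $j$ of the $h$ binary digits of $t$. For each call, *mark* the nodes on the path to the denominator of the answer, other than the root. Mark also the two leftmost and the two rightmost eligible nodes of each depth. For any labelling, the truncated run marks at most $5hk$ nodes.

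Let $\omega$ be a bad labelling. By symmetry, suppose that the largest leaf $g$ of level at least $t$ in $I_t$ has $t(g)>t$. Let $v$ be the first node on the path to $g$ whose label differs from the corresponding digit of $t$. Its label is 1, and all leaves below it have level greater than $t$.

The node $v$ is one of the two rightmost eligible nodes of its depth. Otherwise some eligible node to its right would lie wholly inside $I_t$. Following labels 1 from that node, we would reach a leaf of level at least $t$ that is larger than $g$.

Change the label of $v$ to 0, obtaining $\omega'$. We claim that the run for $\omega'$ marks $v$. Up to call $t$, the change can only make additional points available, and all of them lie below $v$. If the two runs have different answers before call $t$, the first different answer for $\omega'$ therefore lies below $v$, and $v$ is marked. Otherwise $I_t$ is unchanged, and so is the set of eligible nodes at the depth of $v$. Again $v$ is marked.

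The pair $(\omega',v)$ determines $\omega$, and $P(\omega)=P(\omega')/(k^2-1)$. Hence the bad labellings have probability at most $5hk/(k^2-1)=o(1)$.

2\) Call $t$ of the truncated run is determined by the labels and by the digits and sets $\Pi$ with index less than $t$. Let $\ell$ be its linear form from Lemma 4. The digit $b_t$ is exceptional in Lemma 5 with probability at most $k^{-2}$.

Suppose that it is not exceptional. Let $g$ be the largest leaf of level at least $t$ in $I_t$ if $\sigma=1$, and the smallest if $\sigma=-1$. If there is no such leaf, the truncated answer is true. By step 1), it remains to consider the case $t(g)=t$.

Condition on all the digits as well. The points of the sets $\Pi$ with index at least $t$ are still independent and uniform. A fresh point of $F(g,g\rho_t)$ has greater objective value than all the points of $\Pi(g,t)$ with probability at most $1/M_t$. By Lemma 5 and (4), a given point at a leaf of level greater than $t$ in $I_t$ does so with probability at most $K/M_t+2^{-\gamma L}$. There are at most $\Gamma M_{t+1}$ such points. So they change the answer with probability at most
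$$\Gamma M_{t+1}\big(K/M_t+2^{-\gamma L}\big)=O(k^{-2}).$$

Summing over $t$, we find that the true and the truncated runs coincide with probability $1-o(1)$. The output of the truncated run is independent of $b_{k-1}$, so its ratio equals $\rho_{k-1}$ with probability at most $k^{-2}$. The method therefore succeeds with probability $o(1)$. ∎

**Proof of Theorem 3.** We construct a resisting oracle in the sense of Nemirovsky and Yudin [11]. Take $B=2$ and $E=16$, so that $\theta=1/2$. Let $k=\Theta(L)$ satisfy $32^k\le2^{\gamma L}$ and $(K+2)^k<2^{\gamma L}$. At first the denominators $1,2,4,\dots,2^{k-1}$ are all *unused*.

For $t=0,\dots,k-2$, let $(W_t,G_t)$ be call $t$. Choose a digit $b_t$ that is not exceptional for its linear form. If $G_t$ contains unused denominators, let $g_t$ be the largest of them when $\sigma=1$ and the smallest when $\sigma=-1$. Otherwise let $g_t$ be any unused denominator. Now $g_t$ becomes used.

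Let $X_t$ maximize $W_t$ among the points of $F(g_t,g_t\rho_t)$ that have not been barred. Then *bar* every $X$ with $DX\in G_t$ and $W_tX>W_tX_t$. Answer the call as if $S=\{X_0,\dots,X_t\}$.

We check that $X_t$ exists. After step $t$, let $e_t$ be the greatest proportion of barred points in a set $F(g,g\rho_s)$, where $g$ is unused, $s>t$, and the later digits are arbitrary. Put $e_{-1}=0$. All points of $F(g_t,g_t\rho_t)$ that are better than $X_t$ had already been barred. Thus Lemma 5 and (4) give
$$e_t\le e_{t-1}+Ke_{t-1}+2^{-\gamma L}.$$
Hence $e_t\le(K+2)^t2^{-\gamma L}<1$.

A later point $X_s$ cannot alter the answer to call $t$. Indeed, if $DX_s\in G_t$, then also $DX_t\in G_t$, and $W_tX_s<W_tX_t$ because $X_s$ was not barred.

After $k-1$ calls one denominator $g$ is still unused. Take $b_{k-1}=1$ and choose an unbarred $X_{k-1}\in F(g,g\rho_{k-1})$. The sets $\{X_0,\dots,X_{k-2}\}$ and $\{X_0,\dots,X_{k-1}\}$ both agree with all the answers. Their unique optimal solutions are $X_{k-2}$ and $X_{k-1}$ respectively. So $k-1$ calls are not enough. ∎

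**Example.** We illustrate a removal. Let $(DX,CX)$ take the values $(16,41)$, $(17,43)$ and $(2,7)$ on $S$. Take $s=3$, $\lambda=0$, $H=4$, and remove the cell $\{16,17\}$.

1) The test returns $(17,43)$, although $(16,41)$ has the greater ratio. We obtain $\lambda'=5/2$ and find that $r^*\le7/2$. This is Case (2.2), and now $\lambda=5/2$, $H=1$.
2) The next test returns $(16,41)$. Again $\lambda'=5/2$, and we find that $r^*>11/4$. This is Case (2.1), and the cell is dead.

Two cases are not settled here. For randomized methods that may add polynomially many arbitrary linear inequalities, the number of calls lies between the orders $\sqrt L$ and $L/\log^2L$. For deterministic methods using Problem 3, it lies between the orders $\sqrt L$ and $L$.
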